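# The Price of Relaxing the I.I.D. Assumption Is the Minimax Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study statistical decisions based on semi-adversarial data, where an adversary who sees the past selects the distribution of each observation from an unknown convex set $\mathcal D$. Any decision problem that can be solved with $m$ i.i.d. observations can be solved with order $m(1+\mathrm{Red}_m(\mathcal D))$ semi-adversarial ones. Here $\mathrm{Red}_m(\mathcal D)$ is the minimax redundancy, or expected log-loss regret, of $m$ i.i.d. draws from $\mathcal D$. This price is optimal up to a universal constant at every level of redundancy. It is achieved by running the i.i.d. procedure on a random subsample, and in estimation problems it can be achieved without knowing the redundancy. The main tool is a concentration inequality for arbitrary U-statistics of growing order under adversarial dependence, valid on any standard Borel space. As an application, we determine the sample complexity of uniformity testing along a spectrum that runs from the testing rate to the learning rate.

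## 1 Introduction

Most statistical guarantees assume independent and identically distributed (i.i.d.) data, and this can rarely be checked. Bilodeau, Negrea and Roy [1] relaxed the assumption by letting the conditional distribution of each observation move arbitrarily within an unknown convex set $\mathcal D$. They determined the cost of this *semi-adversarial* relaxation for prediction with expert advice. They also argued that statistical methods in general should be assessed by how their guarantees degrade under it.

Their analysis uses the fact that an expert's performance is a sum over rounds. Many procedures have no such structure. Goodness-of-fit tests count coincidences, bias-corrected estimators rely on exact cancellations, and a learning algorithm may be available only as a black box. An adversary can defeat such a procedure even when every distribution it uses would be harmless on its own.

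We therefore ask the question for all decision problems at once. If $m$ i.i.d. observations from any member of $\mathcal D$ suffice, how many semi-adversarial observations are needed? The answer is governed by how hard it is to predict i.i.d. data from $\mathcal D$ under log loss.

**Contributions.** We show that the worst-case sample size is of exact order $m(1+\mathrm{Red}_m(\mathcal D))$, with no logarithmic gap and no other dependence on the sample space. The upper bound follows from a new concentration inequality: averaged over subsamples, any procedure behaves as it would on i.i.d. data from the average conditional distribution. The same inequality yields estimators that adapt to the unknown redundancy. For procedures that ignore the order of the data, we prove a matching lower bound built on any given constraint set with bounded likelihood ratios. Finally, the general reduction gives the minimax rate for uniformity testing until that rate reaches the cost of learning the distribution.

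**Organization.** Sections 2 and 3 define the problem and the spectrum. Section 4 states the main results, Section 5 the concentration inequality, and Section 6 the lower bounds. Section 7 proves the upper bounds, and Section 8 reviews related work. The remaining proofs are in the appendices.

## 2 Notation and problem setup

Let $\mathcal X$ be a standard Borel space. A *data-generating mechanism* is a process $X_1,\dots,X_n$ adapted to a filtration $(\mathcal F_t)$, which may contain the adversary's private randomness. Let $\mu_t$ be the conditional law of $X_t$ given $\mathcal F_{t-1}$. For a convex set $\mathcal D$ of distributions, $\mathscr P(\mathcal D)$ denotes the mechanisms with $\mu_t\in\mathcal D$ for all $t$. The average
$$\bar\mu=\frac1n\sum_{t=1}^n\mu_t$$
is then a random element of $\mathcal D$.

A *decision problem* consists of convex sets $(\mathcal D_\theta)_{\theta\in\Theta}$, an action space, and a loss $L(\theta,a)\in[0,1]$. Its minimax risks are
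$$\mathrm{Risk}^{\rm iid}_m=\inf_A\sup_\theta\sup_{\mu\in\mathcal D_\theta}\mathbb E_{\mu^{\otimes m}}L(\theta,A),\qquad 
\mathrm{Risk}^{\rm sa}_n=\inf_A\sup_\theta\sup_{\pi\in\mathscr P(\mathcal D_\theta)}\mathbb E_\pi L(\theta,A),$$
where $A$ ranges over randomized procedures using $m$ and $n$ observations respectively. A *testing problem* has one null index, a set of alternatives, and zero–one loss.

We write $\mu f=\int f\,d\mu$, $\mathcal L$ for a law, and $I$ for mutual information. The letters $c,C$ denote positive universal constants, and $\asymp$ hides only such constants. For nonnegative vectors, $|a|=\sum_xa_x$ and
$$\mathrm{KL}(a\|b)=\sum_x\big(a_x\log(a_x/b_x)-a_x+b_x\big).$$
This is also the divergence between the laws $\mathrm{Poi}_a$ and $\mathrm{Poi}_b$ of vectors of independent Poisson variables.

We use two standard facts. First, $I(S;\omega)\le\mathbb E\,\mathrm{KL}(\mathcal L(S\mid\omega)\|Q)$ for every fixed law $Q$. Second, by the Donsker–Varadhan inequality,
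$$\mathbb E e^{F(s,\omega)}\le1\ \text{ for each fixed }s\quad\Longrightarrow\quad\mathbb EF(S,\omega)\le I(S;\omega).\tag{1}$$

## 3 The redundancy spectrum

The characterizing quantities of [1] are specific to expert losses. We order constraint sets instead by their *minimax redundancy*
$$\mathrm{Red}_m(\mathcal D)=\inf_Q\sup_{\mu\in\mathcal D}\mathrm{KL}(\mu^{\otimes m}\|Q),\tag{2}$$
where $Q$ ranges over laws on $\mathcal X^m$. It is nondecreasing in both $m$ and $\mathcal D$.

### 3.1 Motivation

The redundancy is the capacity of the channel $\mu\mapsto\mu^{\otimes m}$. An adversary can mislead a procedure by observing the sampling noise and then steering $\bar\mu$ to a point where that noise is harmful. The capacity limits how much of this steering $m$ observations can register.

### 3.2 Examples

Define the *effective sample size* as the largest $m$ with $m(1+\mathrm{Red}_m(\mathcal D))\le n$. The following bounds apply to every convex subset of the listed sets.

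| Constraint set | $\mathrm{Red}_m$ at most | Effective sample size at least of order |
|---|---|---|
| One distribution | $0$ | $n$ |
| Affine dimension $K$, such as mixtures of $K+1$ unknown sources | $K\log(e+em/K)$ | $n/(K\log n)$ |
| Ball $\{\mu:\mathrm{KL}(\mu\Vert\mu_0)\le r\}$ | $mr$ | $\min\{n,\sqrt{n/r}\}$ |
| All distributions on $k$ symbols | $m\log k$ | $\sqrt{n/\log k}$ |
| A fixed $s$-Hölder ball of densities on $[0,1]^d$, bounded below | $O(m^{d/(2s+d)})$ | $n^{(2s+d)/(2s+2d)}$ |

For the second row, take the uniform mixture over $\mathcal D$. As in [2], the set $(1-a)\mu+a\mathcal D$ has prior mass $a^K$, and one chooses $a=K/(m+K)$. The last row is the entropy bound of Yang and Barron [3].

## 4 Optimality along the spectrum

### 4.1 The minimax price

Consider all decision problems with $\sup_\theta\mathrm{Red}_m(\mathcal D_\theta)\le R$ and $\mathrm{Risk}^{\rm iid}_m\le1/10$. Let $n^*(m,R)$ be the least $n$ at which all of them have $\mathrm{Risk}^{\rm sa}_n\le1/3$. Our main result combines Theorems 3 and 4 below.

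**Theorem 1 (Main result).** *For all $m\ge100$ and $R\ge0$,*
$$n^*(m,R)\asymp m(1+R).$$
*Moreover, let $1\le m\le n$, let $A$ be any procedure on $m$ observations, and let $A'$ apply $A$ to a uniformly random ordered subsample drawn without replacement. Then, for every $\theta$,*
$$\sup_{\pi\in\mathscr P(\mathcal D_\theta)}\mathbb E_\pi L(\theta,A')\le\sup_{\mu\in\mathcal D_\theta}\mathbb E_{\mu^{\otimes m}}L(\theta,A)+C\sqrt{\frac{m(1+\mathrm{Red}_m(\mathcal D_\theta))}{n}}.$$

### 4.2 Adaptation

The best subsample size depends on the unknown constraint set. In estimation problems it need not be known.

**Theorem 2.** *Let $(\Theta,\mathsf d)$ be a separable pseudometric space. For each $m\in\{1,2,4,\dots\}$, suppose that an estimator $\hat\theta_m$ and a radius $\varepsilon_m>0$ satisfy*
$$\mu^{\otimes m}\big(\mathsf d(\hat\theta_m,\theta)>\varepsilon_m\big)\le1/4\qquad\text{for all }\theta\text{ and }\mu\in\mathcal D_\theta.$$
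*Then there is a single estimator $\hat\theta$ on $n$ observations such that, for every $\theta$, convex $\mathcal D\subseteq\mathcal D_\theta$, $\pi\in\mathscr P(\mathcal D)$ and dyadic $m\le n$,*
$$\mathbb P_\pi\big(\mathsf d(\hat\theta,\theta)>3\varepsilon_m\big)\le C\sqrt{\frac{m(1+\mathrm{Red}_m(\mathcal D))}{n}}.$$

Thus $\hat\theta$ attains the i.i.d. accuracy at a constant fraction of the effective sample size of whichever set the adversary uses. On i.i.d. data, it loses only constant factors in accuracy and sample size.

### 4.3 Discussion

Theorem 1 is sharp in the worst case over decision problems. A particular problem can cost less: estimating the mean of a bounded function costs only a constant factor. Likewise, the theorem does not subsume the regret bounds of [1], which exploit the structure of their problem. Theorem 5 gives a converse for individual constraint sets when the procedure ignores the order of the data. We do not determine the price for an individual constraint set when the order may be used.

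## 5 Concentration of measure for arbitrary procedures

For $\phi:\mathcal X^m\to[0,1]$, let $U_n\phi$ be the average of $\phi(X_{t_1},\dots,X_{t_m})$ over all tuples of distinct indices.

**Theorem 3.** *For every convex $\mathcal D$, $\pi\in\mathscr P(\mathcal D)$, $1\le m\le n$ and measurable $\phi:\mathcal X^m\to[0,1]$,*
$$\mathbb E_\pi\big|U_n\phi-\bar\mu^{\otimes m}\phi\big|\le C\sqrt{\frac{m(1+\mathrm{Red}_m(\mathcal D))}{n}}.$$
*The bound remains true if $\phi$ depends measurably on a holdout sample $V$ whose law given $\mathcal F_n$ is $\bar\mu^{\otimes m}$.*

For a singleton $\mathcal D$, this recovers the classical $\sqrt{m/n}$ rate for U-statistics. In general it implies a finite de Finetti theorem. A random subsample is close in total variation to $\mathbb E\,\bar\mu^{\otimes m}$, a mixture whose components all *satisfy the constraint*.

The holdout version covers learning and aggregation. Suppose a learner $A$ has expected excess risk at most $\varepsilon$ under every $\mu\in\mathcal D$, for a loss $\ell$ with values in $[0,1]$. Take $\phi(y)=\ell(A(y),V_1)$. The subsampled learner then has expected excess risk under $\bar\mu$ at most $\varepsilon$ plus the error above, with the comparator chosen after $\bar\mu$ is realized.

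## 6 Minimax lower bounds

The proofs for this section are in Appendix B. The first bound applies to all procedures.

**Theorem 4.** *For all $m\ge100$ and $R\ge0$, there is a testing problem on a finite alphabet with $\sup_\theta\mathrm{Red}_m(\mathcal D_\theta)\le R$ and $\mathrm{Risk}^{\rm iid}_m\le1/10$, for which $\mathrm{Risk}^{\rm sa}_n\ge3/8$ whenever $n\le cm(1+R)$.*

The second shows that the role of redundancy is not confined to specially constructed sets.

**Theorem 5.** *Let a convex set $\mathcal D$ contain $M$ distributions that can be identified from $m$ i.i.d. observations with maximal error probability at most $1/20$. There is a testing problem with the following properties.*

1. *The null is the convex hull of $\mathcal D$ and one source on a disjoint space. The alternatives are singletons.*
2. *$\mathrm{Risk}^{\rm iid}_{Cm}\le1/10$.*
3. *Every permutation-invariant test has semi-adversarial risk at least $3/8$ when $n\le\frac12m\log M$.*

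*If $\mu\le\kappa\mu'$ for all $\mu,\mu'\in\mathcal D$, one can take $\log M\ge\mathrm{Red}_m(\mathcal D)/(16\kappa)-4$.*

Finally, the price is paid in a classical problem.

**Theorem 6.** *Let $k$ be even, $0<\varepsilon\le1/8$ and $r\ge0$. The null is the uniform distribution on $[k]$. The alternatives are all convex sets that lie in some KL ball of radius $r$ and have total variation distance at least $\varepsilon$ from the null. The least $n$ with $\mathrm{Risk}^{\rm sa}_n\le1/3$ satisfies*
$$n\asymp\frac{\sqrt k}{\varepsilon^2}+\frac{k\min\{r,\varepsilon^2\}}{\varepsilon^4}.$$

The i.i.d. testing rate survives up to $r\asymp\varepsilon^2/\sqrt k$. At $r\asymp\varepsilon^2$, testing is as hard as learning the distribution.

## 7 Proofs of upper bounds

To prove Theorem 3, we would like to swap real observations for draws from $\bar\mu$ one at a time. Each swap is a linear comparison, with a test function determined by the other observations. A martingale inequality would control it if those observations carried little information about the data. Real observations, however, can carry unlimited information about themselves.

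We therefore first replace them by synthetic draws from a predictive distribution of the shuffled sample. The main work is to show that this distribution stays close to an estimate of a member of $\mathcal D$. The lemmas below are proved in Appendix A.

### 7.1 Preliminaries

Write $R=\mathrm{Red}_m(\mathcal D)$, which we may assume finite, and $\bar R=1+R$.

We may take $\mathcal X$ finite. For any finite partition, the cells containing $X_1,\dots,X_n$ form a mechanism for the same filtration. It is constrained to the image of $\mathcal D$, which is convex and has no larger redundancy. The $[0,1]$-valued functions on $\mathcal X^{2m}$ that factor through such partitions are dense in $L^1$ of any finite measure. Apply this to the sum of two joint laws: that of $V$ with a real subsample, and that of $V$ with a fresh sample from $\bar\mu$.

We may also close $\mathcal D$, by lower semicontinuity of KL, and delete symbols that it never charges. Finally, we may symmetrize $\phi$.

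**Lemma 1.** *There are a law $Q$ on $\mathcal X^m$ and strictly positive laws $\rho$ and $(\nu_v)_{v\in\mathcal X^m}$ on $\mathcal X$ such that, for all $\mu\in\mathcal D$, $x\in\mathcal X$ and $V\sim\mu^{\otimes m}$:*

- *(a) $\mathrm{KL}(\mu^{\otimes m}\|Q)\le R$;*
- *(b) $\mathbb E\,\mathrm{KL}(\mu\|\nu_V)\le52\bar R/m$;*
- *(c) $\log\frac{\rho(x)}{\nu_v(x)}\le2\bar R$ for every $v$, and $\mathbb E\log_+\frac{\nu_V(x)}{\rho(x)}\le\bar R$.*

Let $\xi_1,\dots,\xi_n$ be i.i.d. standard exponentials, independent of $\mathcal F_n$, and set
$$G_t=\sum_{s\le t}\xi_s\mu_s,\qquad\tilde\mu=\frac{G_n}{|G_n|}\in\mathcal D,\qquad\omega=(X_t,\mu_t,\xi_t)_{t\le n}.$$
Given $\omega$, draw independently the holdout sample $V\sim\bar\mu^{\otimes m}$, samples $\tilde V\sim\tilde\mu^{\otimes m}$ and $W\sim\bar\mu^{\otimes n}$, and a uniform permutation $\tau$ of $[n]$. Let $\sigma\in\{\pm1\}$ be the sign of $U_n\phi-\bar\mu^{\otimes m}\phi$. Put
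$$Y_i=X_{\tau(i)},\qquad S=(\sigma,V,\tilde V,W),\qquad\nu=\nu_{\tilde V}.$$
The sequence $Y$ is exchangeable given $S$.

Let $Y^\delta$ be obtained by replacing each $Y_i$, independently with probability $\delta$, by a fresh draw from $\nu$. Define
$$h(j,\delta)=\mathbb E\,\mathrm{KL}\big(\mathcal L(Y^\delta_{1:j}\mid S)\,\big\|\,\nu^{\otimes j}\big).$$

**Lemma 2.** *$h(n,1/2)\le C(n\bar R/m+\bar R^2)$.*

The statistician cannot add noise from $\nu$. The next lemma shows that discarding observations serves the same purpose.

**Lemma 3.** *There is a universal $a_0\in(0,1)$ such that $\mathbb E\,h(J,0)\le h(n,1/2)$ for $J\sim\mathrm{Bin}(n,a_0)$.*

For a tuple $y$ of length at least $m$, let $\psi(y)$ be the average of $\phi$ over its $m$-element subtuples. Let $y_{-i}$ denote $y$ without its $i$th entry.

**Lemma 4.** *For every $y\in\mathcal X^{2m}$, $\ \sum_{i=1}^{2m}(\psi(y)-\psi(y_{-i}))^2\le1/2$.*

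### 7.2 Proof of Theorem 3

We may assume $n\ge8m\bar R/a_0$, since otherwise the claim is trivial. Set $k=\lfloor a_0n/4\rfloor\ge m$.

**Step 1: predictive distributions.** The increments
$$h(j+1,0)-h(j,0)=\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_{j+1}\mid Y_{1:j},S)\,\|\,\nu\big)$$
are nonnegative. They are nondecreasing by exchangeability and convexity. Hence $h(J,0)$ is at least $J-2k$ times the increment at $2k$. Since $\mathbb EJ-2k\ge a_0n/2$ and $\bar R\le n/m$, Lemmas 2 and 3 bound every increment with $j\le2k$ by $C\bar R/m$.

Let $\mathcal G_j$ be generated by $(\sigma,V,\tilde V,Y_{1:j},W_{1:j})$. Define the martingales
$$\alpha_j=\mathcal L(Y_{j+1}\mid\mathcal G_j)=\mathcal L(Y_n\mid\mathcal G_j),\qquad\beta_j=\mathcal L(W_{j+1}\mid\mathcal G_j)=\mathbb E[\bar\mu\mid\mathcal G_j].$$
By convexity, the bound on the increments, and Lemma 1(b),
$$d_j:=\mathbb E\,\mathrm{KL}(\alpha_j\|\nu_{\tilde V})+\mathbb E\,\mathrm{KL}(\beta_j\|\nu_V)\le C\bar R/m\qquad(j\le2k).\tag{3}$$

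**Step 2: conditioning produces approximate independence.** Both reference measures in (3) are $\mathcal G_0$-measurable. The martingale property therefore gives
$$\mathbb E\,\mathrm{KL}(\alpha_{j+i}\|\alpha_j)+\mathbb E\,\mathrm{KL}(\beta_{j+i}\|\beta_j)=d_{j+i}-d_j.$$
By the chain rule and convexity,
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_{j+1:j+m}\mid\mathcal G_j)\|\alpha_j^{\otimes m}\big)+\mathbb E\,\mathrm{KL}\big(\mathcal L(W_{j+1:j+m}\mid\mathcal G_j)\|\beta_j^{\otimes m}\big)\le\sum_{i=0}^{m-1}(d_{j+i}-d_j).$$
Summed over $0\le j<k$, the right side is at most $m^2d_{2k}$. Fix $j<k$ for which it is at most $m^2d_{2k}/k\le Cm\bar R/n$. Pinsker's inequality gives
$$\begin{aligned}\mathbb E\big|U_n\phi-\bar\mu^{\otimes m}\phi\big|&=\mathbb E\,\sigma\big[\phi(Y_{j+1:j+m})-\phi(W_{j+1:j+m})\big]\\&\le\mathbb E\,\sigma\big[\alpha_j^{\otimes m}\phi-\beta_j^{\otimes m}\phi\big]+C\sqrt{m\bar R/n}.\end{aligned}\tag{4}$$

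**Step 3: swapping synthetic observations.** Given all variables so far, draw independently $A\sim\alpha_j^{\otimes2m}$ and $B\sim\beta_j^{\otimes2m}$. Let $T=(\sigma,V,\tilde V,A,B)$.

Consider the fixed law under which $\sigma$ is fair, $V$ and $\tilde V$ are drawn from $Q$, and $A$ and $B$ are i.i.d. from $\nu_{\tilde V}$ and $\nu_V$. Comparing with this law and using (3),
$$I(T;\omega,\tau)\le I(T;\omega,\tau,W)\le\log2+2R+2md_j\le C\bar R.\tag{5}$$

For $1\le i\le2m$, define
$$g_i(x)=\psi(A_{<i},x,B_{>i})-\psi(A_{<i},B_{>i}).$$
This function is determined by $T$. Let $\hat\mu$ be the empirical measure of $Y_{j+1:n}$. Given $\mathcal G_j$, $A_{<i}$ and $B_{>i}$, the conditional means of $\hat\mu$ and $\bar\mu$ are $\alpha_j$ and $\beta_j$. Telescoping from $\psi(B)$ to $\psi(A)$ therefore gives
$$\mathbb E\,\sigma\big[\alpha_j^{\otimes m}\phi-\beta_j^{\otimes m}\phi\big]=\sum_{i=1}^{2m}\mathbb E\,\sigma[g_i(A_i)-g_i(B_i)]=\sum_{i=1}^{2m}\mathbb E\,\sigma[\hat\mu g_i-\bar\mu g_i].\tag{6}$$
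Given $\mathcal G_j$, the entries of $A_{1:i}$ are exchangeable, as are those of $B_{i:2m}$. By Lemma 4,
$$\mathbb E\,\hat\mu g_i^2=\mathbb E\,g_i(A_i)^2\le\frac1{2i},\qquad\mathbb E\,\bar\mu g_i^2=\mathbb E\,g_i(B_i)^2\le\frac1{2(2m-i+1)}.\tag{7}$$

**Step 4: the linear comparison.** Let $\mathcal T=\{\tau(j+1),\dots,\tau(n)\}$. For a fixed function $g\ge0$, write $(n-j)(\hat\mu g-\bar\mu g)=Z_1(g)+Z_2(g)$, where
$$Z_1(g)=\sum_{t\in\mathcal T}\big(g(X_t)-\mu_tg\big),\qquad Z_2(g)=\sum_{t\in\mathcal T}\mu_tg-(n-j)\bar\mu g.$$
We claim that for $l\in\{1,2\}$ and all real $\lambda$,
$$\mathbb E\exp\big\{\lambda Z_l(g)-\lambda^2n(\hat\mu g^2+\bar\mu g^2)\big\}\le1.\tag{8}$$

For $l=1$, let $X,X'\sim\mu$ be independent and put $D=g(X)-g(X')$. Jensen's inequality and the symmetry of $D$ give
$$\mathbb Ee^{\lambda(g(X)-\mu g)-\lambda^2(g(X)^2+\mu g^2)}\le\mathbb Ee^{\lambda D-\lambda^2D^2/2}\le1.$$
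Condition on $\mathcal T$ and iterate over $t\in\mathcal T$.

For $l=2$, condition on $\omega$. The membership indicators of a uniform subset of fixed size are negatively associated [4]. The coefficients $\lambda\mu_tg$ have a common sign, so the moment generating function is at most that of independent indicators. By Hoeffding's lemma, it is at most $\exp\{\lambda^2\sum_t(\mu_tg)^2/8\}$. This proves (8).

Apply (1) and (8) to the positive and negative parts of $g_i$, with $\pm\sigma\lambda$ in place of $\lambda$, and optimize over $\lambda>0$. Using (5), (7) and $n-j\ge n/2$,
$$\mathbb E\,\sigma[\hat\mu g_i-\bar\mu g_i]\le C\sqrt{\frac{\bar R}{n}\Big(\frac1i+\frac1{2m-i+1}\Big)}.$$
The sum over $i$ is at most $C\sqrt{m\bar R/n}$. With (4) and (6), this proves the theorem. ∎

### 7.3 Proofs of Theorems 1 and 2

For Theorem 1, apply Theorem 3 to $\phi(y)=\mathbb EL(\theta,A(y))$ and use $\bar\mu\in\mathcal D_\theta$. This gives the risk bound, and hence the upper bound on $n^*$. Theorem 4 gives the lower bound. ∎

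For Theorem 2, enumerate a countable dense set $\Theta_0\subseteq\Theta$. For dyadic $m\le n$, let
$$\mathcal B_m=\big\{\theta'\in\Theta_0:\ U_n\mathbf 1\{\mathsf d(\hat\theta_m,\theta')>2\varepsilon_m\}<1/2\big\}.$$
Following Lepski [5], let $\hat\theta$ be the first element of the longest nonempty intersection $\mathcal B_1\cap\mathcal B_2\cap\mathcal B_4\cap\cdots$. Choose it arbitrarily if $\mathcal B_1$ is empty.

Suppose that $U_n\mathbf 1\{\mathsf d(\hat\theta_l,\theta)>\varepsilon_l\}<1/2$ for all dyadic $l\le m$. Any point of $\Theta_0$ close enough to $\theta$ then lies in all these $\mathcal B_l$, so $\hat\theta\in\mathcal B_m$. Two strict majorities of subsamples intersect, which gives $\mathsf d(\hat\theta,\theta)\le3\varepsilon_m$.

By Theorem 3 and Markov's inequality, the supposition fails at level $l$ with probability at most $C\sqrt{l(1+\mathrm{Red}_m(\mathcal D))/n}$. Summing this geometric series completes the proof. ∎

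## 8 Related work

**Constrained adversaries.** Rakhlin, Sridharan and Tewari [6] introduced general distributional constraints in online learning. The semi-adversarial regret bounds of [1] were sharpened in [7], and learnability of classification under distributional constraints is characterized in [8, 9]. Brandão, Harrow, Lee and Peres [10] showed that adaptivity does not change the optimal error exponent for testing one known convex set against another. These results concern particular tasks. We know of no earlier bound for arbitrary decision problems in terms of the redundancy of the constraint.

**Subsampling against adaptive corruption.** The closest general results are those of Blanc, Lange, Malik and Tan [11] and Blanc and Valiant [12], to whom the use of subsampling as a generic reduction is due. On $k$ symbols, [12] converts robustness to oblivious corruption with $m$ samples into robustness to adaptive corruption with $O(m^4\log^2k)$ samples. Their adversary sees the whole sample and is limited by a transport budget. Ours sees only the past and is limited by an arbitrary convex set, so neither theorem contains the other. Both cover malicious noise at rate $\eta$, where Theorem 1 gives $O(m+\eta m^2\log k)$.

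**Finite de Finetti theorems.** The theorem of Diaconis and Freedman [13] mixes over empirical distributions, which generally lie outside $\mathcal D$. Step 2 of our proof is the conditioning argument of Brandão and Harrow [14], in the form given by Berta, Gavalakis and Kontoyiannis [15]. That argument accommodates certain linear constraints, with an error depending on the alphabet size. Han and Niles-Weed [16] compare shuffled *independent* observations with i.i.d. draws from their average distribution, using the $\chi^2$ capacity and diameter of the family. Theorem 3 allows the distributions to be selected from past observations.

**Testing without identical distributions.** Testing from independent heterogeneous sources is studied in [17, 18], and testing under corruption of the sample in [19]. In Theorem 6, every conditional distribution and every mixture of them is far from the null. The loss comes from how the adversary schedules them.

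**Techniques.** The exponential clocks in Lemma 2 are the soft local times of Popov and Teixeira [20]. Lemma 3 compares noise with erasure in the direction opposite to Samorodnitsky's inequality [21]. The use of (1) to control a selected test function follows Russo and Zou [22]. The construction in Theorem 4 combines a birthday test with the binary search attack familiar from adversarial sampling [23].

## Appendix A. Proofs of lemmas in Section 7

### A.1 Proof of Lemma 1

For compact $\mathcal D$ on a finite alphabet, the redundancy–capacity theorem states that the infimum in (2) is attained by a mixture $Q=\int\mu^{\otimes m}w(d\mu)$ over $\mathcal D$; see [24]. This gives (a). Let $\rho=\int\mu\,w(d\mu)\in\mathcal D$, which is strictly positive by (a).

As in [3], define
$$\hat\nu_v=\frac1m\sum_{i=0}^{m-1}Q(V_{i+1}=\cdot\mid V_{1:i}=v_{1:i}),$$
with $\hat\nu_v=\rho$ if $Q(v)=0$. Then $\mathbb E_Q\hat\nu_V=\rho$. The chain rule and convexity give $\mathbb E_{\mu^{\otimes m}}\mathrm{KL}(\mu\|\hat\nu_V)\le R/m$.

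We next bound $\Delta=\sum_x(\rho(x)-\mu(x))^2/(\rho(x)+\mu(x))$, assuming it is positive. Let $f=(\rho-\mu)/(\rho+\mu)$. Under $(1-s)\mu+s\rho\in\mathcal D$, this function has mean $\mu f+s\Delta$ and second moment at most $\Delta$. So $m$ observations estimate $s$ with mean squared error at most $1/(m\Delta)$.

Take $s$ uniform on $[0,1]$. The Gaussian maximum-entropy bound shows that the mutual information between $s$ and the sample is at least $\frac12\log\frac{m\Delta}{2\pi e}$. It is also at most $R$. Hence $\Delta\le2\pi e\cdot e^{2R}/m$.

Set $\eta=e^{-2R}/2$, and let $\nu_v$ be the normalization of $\hat\nu_v\vee\eta\rho$, whose mass lies in $[1,3/2]$. Normalizing does not increase the divergence from $\mu$. The scalar function $b\mapsto\mathrm{KL}(a\|b)$ decreases for $b\le a$ and is at most $b-a$ for $b\ge a$. Therefore
$$\mathrm{KL}(\mu\|\nu_v)\le\mathrm{KL}(\mu\|\hat\nu_v)+\sum_x(\eta\rho(x)-\mu(x))_+\le\mathrm{KL}(\mu\|\hat\nu_v)+6\eta\Delta.$$
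The last step uses $(\rho-\mu)^2/(\rho+\mu)\ge\rho/6$ where $\mu\le\rho/2$. Since $6\eta\Delta\le52/m$, (b) follows.

Finally, $\rho/\nu_v\le3e^{2R}\le e^{2\bar R}$. By (a) and the Donsker–Varadhan inequality,
$$\mathbb E\log_+\frac{\nu_V(x)}{\rho(x)}\le R+\log\mathbb E_Q\Big[1+\frac{\hat\nu_V(x)}{\rho(x)}\Big]=R+\log2.\qquad∎$$

### A.2 Proof of Lemma 2

**Exponential clocks.** Let $k_t(x,y)\ge0$ be locally bounded functions on $\mathcal X\times[0,\infty)$, determined by $\mathcal F_{t-1}$ and $\xi_{<t}$. Then
$$\mathbb E\prod_{t=1}^nk_t(X_t,G_t(X_t))\exp\Big\{\xi_t-\sum_x\int_{G_{t-1}(x)}^{G_t(x)}k_t(x,y)\,dy\Big\}\le1.\tag{9}$$
To see this, let $a(u)$ be the sum of integrals in the $t$th factor when $\xi_t=u$. The conditional mean of that factor is $\int_0^\infty a'(u)e^{-a(u)}du\le1$.

For $f\ge0$, write
$$\Sigma(f)=\sum_tf(X_t,G_t(X_t)),\qquad\Lambda(f)=\sum_x\int_0^{G_n(x)}f(x,y)\,dy.$$
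For deterministic $f$,
$$\mathbb E\Sigma(f)=\mathbb E\Lambda(f),\qquad\text{and}\qquad\mathbb Ee^{\Sigma(f)-2\Lambda(f)}\le1\ \text{ if }f\le1.\tag{10}$$
The identity holds because both time-$t$ increments have conditional mean
$$\int_0^\infty e^{-u}\sum_x\mu_t(x)f\big(x,G_{t-1}(x)+u\mu_t(x)\big)\,du.$$
The inequality is (9) with $k_t=e^f\le1+2f$.

**Comparison with a Poisson sample.** For now, fix a deterministic positive law $\nu$. Put $n_1=n+1$, and let $\zeta(z)=2-z$ for $z\le1$ and $\zeta(z)=1/z$ for $z\ge1$. Define
$$b_x(y)=n_1\nu(x)\,\zeta\Big(\frac y{n_1\nu(x)}\Big),\qquad\ell(x,y)=\log_+\frac y{n_1\nu(x)}.$$
Then $-b_x'(y)=e^{-2\ell(x,y)}\le1$ and $b_x(0)=2n_1\nu(x)$.

Let $N_t$ be the count vector of $X_{1:t}$, and let $b=(b_x(G_n(x)))_x$. For a fixed count vector $q$, apply (9) with
$$k_t(x,y)=(q_x-N_{t-1}(x))_+\,\frac{-b_x'(y)}{b_x(y)}.$$
On the event $N_n\le q$, the product in (9) telescopes to
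$$e^{|G_n|-2\Sigma(\ell)}\prod_x\frac{q_x!}{(q_x-N_n(x))!}\,\frac{b_x(G_n(x))^{q_x-N_n(x)}}{b_x(0)^{q_x}}
=e^{|G_n|+|b|-2n_1}\,e^{-2\Sigma(\ell)}\,\frac{\mathrm{Poi}_b(q-N_n)}{\mathrm{Poi}_{2n_1\nu}(q)}.$$
Since $-b_x'\le1$, we have $|G_n|+|b|\ge2n_1$. Hence, for every $q$,
$$\mathbb E\big[e^{-2\Sigma(\ell)}\,\mathrm{Poi}_b(q-N_n)\big]\le\mathrm{Poi}_{2n_1\nu}(q).\tag{11}$$

**Adding noise.** Return to $\nu=\nu_{\tilde V}$. Let $\Gamma\sim\mathrm{Gamma}(n_1,1)$ be independent of everything, and draw additional counts $F\sim\mathrm{Poi}_{\Gamma\nu}$. Then $\mathbb P(|F|=l)=\binom{n+l}{l}2^{-(n+l+1)}$.

Order the $n$ real and $|F|$ additional points uniformly at random. The pattern of real and additional positions has the law of fair coin tosses stopped just before head number $n+1$. Given $S$, the first $n$ entries therefore have the law of $Y^{1/2}$. The same operation applied to $\mathrm{Poi}_{2n_1\nu}$, padded with draws from $\nu$ if necessary, produces $\nu^{\otimes n}$. By data processing,
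$$h(n,1/2)\le\mathbb E\,\mathrm{KL}\big(\mathcal L(N_n+F\mid S)\,\|\,\mathrm{Poi}_{2n_1\nu}\big).$$

Compare the law of $(S,\omega,N_n+F)$ with the measure
$$\mathbb P(S=s)\,\mathbb P(d\omega)\,e^{-2\Sigma(\ell)}\,\mathrm{Poi}_b(q-N_n),$$
in which $\nu$ is determined by $s$. By (11), its $(s,q)$-marginal is at most $\mathbb P(S=s)\mathrm{Poi}_{2n_1\nu}(q)$. The log-sum inequality and convexity give
$$h(n,1/2)\le I(S;\omega)+\mathbb E\,\mathrm{KL}(\Gamma\nu\|b)+2\,\mathbb E\Sigma(\ell).\tag{12}$$

**Bounding the three terms.** Applying Lemma 1(a) to $V$, $\tilde V$ and blocks of $W$ gives
$$I(S;\omega)\le\log2+(2+\lceil n/m\rceil)R.$$

For the other terms, let $D=\mathbb E\,\mathrm{KL}(G_n\|n_1\nu)$. Note that $|G_n|\sim\mathrm{Gamma}(n,1)$, and that $\mathrm{KL}(a\|n_1)\le(a-n_1)^2/n_1$ for scalars. By Lemma 1(b),
$$D=\mathbb E\big[|G_n|\,\mathrm{KL}(\tilde\mu\|\nu)\big]+\mathbb E\,\mathrm{KL}(|G_n|\,\|\,n_1)\le52n\bar R/m+1.$$

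We have $\zeta(z)-1-\log\zeta(z)\le z\log z-z+1$. For $z\le1$ the two sides are separated by $(1-z)^2/2$, and for $z\ge1$ the left side is the right side divided by $z$. Since $\mathbb E\Gamma=n_1$,
$$\mathbb E\,\mathrm{KL}(\Gamma\nu\|b)=\mathbb E\,\mathrm{KL}(\Gamma\|n_1)+\mathbb E\,\mathrm{KL}(n_1\nu\|b)\le1+D.$$

The last term of (12) needs care, because $\ell$ is unbounded and depends on the future through $\nu$. Let $\ell_0(x,y)=\log_+\frac y{n_1\rho(x)}$, which is deterministic. The two parts of Lemma 1(c) give, pointwise in $(x,y)$,
$$\ell\le\min\{\ell,3\bar R\}+(\ell_0-\bar R)_+,\qquad(\ell_0-\bar R)_+\le\mathbb E[\ell\mid\omega].$$
Direct integration gives $\mathbb E\Lambda(\ell)\le D$. The identity in (10) then yields $\mathbb E\Sigma((\ell_0-\bar R)_+)\le D$.

Finally, apply (1) and the inequality in (10) to $\min\{\ell,3\bar R\}/(3\bar R)$, which is determined by $\tilde V$. Since $I(\tilde V;\omega)\le R$,
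$$\mathbb E\Sigma(\min\{\ell,3\bar R\})\le2D+3\bar RR.$$
Substituting these bounds into (12) proves the lemma. ∎

### A.3 Proof of Lemma 3

Condition on $S$ and let $0<\delta\le1/2$. Let $P_\delta$ be the law of $Y^\delta_{1:j}$, and let $\Pi_i$ resample coordinate $i$ from $\nu$. Then
$$\partial_\delta P_\delta=\frac1{1-\delta}\sum_{i=1}^j(\Pi_iP_\delta-P_\delta).$$
Write $p=\mathcal L(Y_j^\delta\mid Y^\delta_{<j},S)$, and note that $p\ge\delta\nu$. Using exchangeability and averaging over $S$,
$$-\partial_\delta h(j,\delta)=\frac j{1-\delta}\,\mathbb E\big[\mathrm{KL}(p\|\nu)+\mathrm{KL}(\nu\|p)\big].$$
By the chain rule, $\mathbb E\,\mathrm{KL}(p\|\nu)=h(j,\delta)-h(j-1,\delta)$.

For $z\ge\delta$,
$$z-1-\log z\le\big(2+7\log(1/\delta)\big)(z\log z-z+1).$$
For $z\ge1/2$, this follows by comparing second derivatives. For $z\le1/2$, the left side is at most $\log(1/\delta)$ and the last factor is at least $1/7$. Applying the inequality to $z=p/\nu$ gives
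$$-\partial_\delta h(j,\delta)\le\gamma(\delta)\,j\,[h(j,\delta)-h(j-1,\delta)],\qquad\gamma(\delta)=6+14\log(1/\delta).$$

Let $H(a,\delta)=\mathbb E\,h(J,\delta)$ with $J\sim\mathrm{Bin}(n,a)$. Then $a\,\partial_aH=\mathbb E\,J[h(J,\delta)-h(J-1,\delta)]$, so
$$\partial_\delta H+\gamma(\delta)\,a\,\partial_aH\ge0.$$
Thus $H$ is nondecreasing along the curve $a(\delta)=\exp(-\int_\delta^{1/2}\gamma)$. Since $\gamma$ is integrable at zero, $a_0=a(0)$ is positive. Continuity gives $H(a_0,0)\le H(1,1/2)$. ∎

### A.4 Proof of Lemma 4

Choose a uniform $m$-subset of $[2m]$. Let $\Phi$ be the value of $\phi$ on the corresponding subtuple. Let $s_i=1$ if $i$ is chosen and $s_i=-1$ otherwise. Then
$$a_i:=\psi(y)-\psi(y_{-i})=\mathbb E[\Phi s_i].$$
The $s_i$ have mean zero, and $\mathbb Es_is_l=-1/(2m-1)$ for $i\ne l$. Their covariance matrix therefore has norm at most $2$. Since $\mathrm{Var}\,\Phi\le1/4$,
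$$\|a\|_2^2=\mathrm{Cov}(\Phi,\langle a,s\rangle)\le\|a\|_2/\sqrt2.\qquad∎$$

## Appendix B. Proofs of lower bounds

Each proof constructs a null mechanism and a mixture of alternative mechanisms whose observable laws are within total variation distance $1/4$. Every test then has risk at least $3/8$.

### B.1 Proof of Theorem 4

If $R<300$, test the singleton $\mathrm{Ber}(0)$ against the singleton $\mathrm{Ber}(3/m)$. The i.i.d. risk at $m$ is at most $e^{-3}$, and the total variation distance at $n$ is at most $3n/m$.

Otherwise, set
$$q=\min\{\lfloor m/100\rfloor,\lfloor R/300\rfloor\},\qquad b=\lfloor R/(300q)\rfloor,\qquad d=q^2,\qquad\alpha=100q/m.$$
Then $R/600\le qb\le R/300$.

An observation is either blank or a pair $(i,w)$, where $i\in[d]$ and $w$ is a nonempty binary string of length at most $b$. We allow only distributions that give the blank mass $1-\alpha$ and each index $i$ mass at most $2\alpha/d$. These lie within KL divergence $\alpha\log2^{b+2}\le3\alpha b$ of the distribution that spreads its mass $\alpha$ uniformly over pairs. Their redundancy is thus at most $3m\alpha b\le R$.

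The null requires that $(i,v0)$ and $(i,v1)$ have equal mass for all $i$ and $v$. For $s=(s_1,\dots,s_d)$ with $s_i\in\{0,1\}^b$, the alternative $\mathcal D_s$ requires that $w$ be a prefix of $s_i$ almost surely. All these sets are convex.

**I.i.d. data.** Accept the null if and only if two observations have the same index and neither string is a prefix of the other. This test never errs under an alternative.

By Chebyshev's inequality, there are at least $20q$ nonblank observations except with probability $1/64$. By the birthday bound, each group of $4q$ contains a repeated index except with probability $e^{-6}$. This gives five disjoint pairs with equal indices. Under the null, the final bits are independent and fair given everything else, so each pair is incomparable with probability at least $1/2$, independently. The error is at most $1/64+5e^{-6}+1/32<1/10$.

**Semi-adversarial data.** Maintain a string for each index, initially empty. With probability $\alpha$, choose uniformly an index whose string has length less than $b$, append one bit, and output the resulting pair. Otherwise output a blank. The appended bit is fair under the null and is the next bit of $s_i$ under $\mathcal D_s$.

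This rule satisfies the constraints while at most $db/2$ pairs have been output. After that, use any allowed distribution. For uniform $s$, the two laws agree until that time. By Markov's inequality, their distance is at most $2n\alpha/(db)$. This is at most $1/4$ when $n\le mqb/800$. ∎

### B.2 Proof of Theorem 5

Let $\mu^1,\dots,\mu^M$ be the identifiable distributions. Let $P_0$ be uniform on $\{\pm1\}^M$, and let $P_s$ change only the mean of coordinate $s$, to $\gamma=m^{-1/2}$. The null is $\mathrm{conv}(\mathcal D\cup\{P_0\})$, and alternative $s$ is $\{(P_s+\mu^s)/2\}$.

With $Cm$ i.i.d. observations, accept the null if either part of the sample space receives fewer than $Cm/4$ of them. Otherwise, estimate $s$ from $m$ observations in $\mathcal X$. Reject if that coordinate of the sign vectors has empirical mean above $\gamma/2$. By Chebyshev's inequality, both errors are at most $1/10$ for large $C$.

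Now consider the following null mechanism. Draw $n'\sim\mathrm{Bin}(n,1/2)$ and output $n'$ draws from $P_0$. Sample $s$ from the posterior that these draws induce in the model $(P_s)_{s\in[M]}$ with uniform prior. Then output $n-n'$ draws from $\mu^s$.

Compare the unordered sample with that of a uniformly chosen alternative. Given $n'$ and the sign vectors, the remaining observations have the same law in both. Moreover,
$$\chi^2\Big(\frac1M\sum_{s=1}^MP_s^{\otimes n'}\,\Big\|\,P_0^{\otimes n'}\Big)=\frac{(1+\gamma^2)^{n'}-1}{M}\le\frac{\sqrt M-1}{M}\le\frac14.$$
The total variation distance is therefore at most $1/4$.

For the final claim, let $R=\mathrm{Red}_m(\mathcal D)$, which we may assume positive, and let $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. The ratio bound gives $\mathrm{KL}\le\chi^2\le4\kappa H^2$ on $\mathcal D$.

Take a maximal subset of $\mathcal D$ with pairwise $H^2>R/(8\kappa m)$. If its size $M_0$ is finite, its uniform mixture in (2) gives $R\le\log M_0+R/2$. So it has at least $e^{R/2}$ elements. Among any $M$ of them, maximum likelihood errs with probability at most $Me^{-R/(16\kappa)}$. Take $M=\max\{1,\lfloor e^{R/(16\kappa)}/20\rfloor\}$. ∎

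### B.3 Proof of Theorem 6

**Upper bound.** For error probability $1/10$ or $1/3$, the i.i.d. sample complexity of uniformity testing is of order $m=\sqrt k/\varepsilon^2$ [25, 26]. Theorem 1 gives $n\le C(m+m^2r)$.

Separately, orthogonality of martingale increments shows that the empirical measure has expected $\ell_1$ distance at most $\sqrt{k/n}$ from $\bar\mu$. Thresholding its distance from the null therefore succeeds with $Ck/\varepsilon^2$ observations. The better of these two bounds is the claimed one.

**Lower bound.** Singleton alternatives give the term $\sqrt k/\varepsilon^2$. For the other term, assume $r>0$ and put $r'=\min\{r,\varepsilon^2\}$, $d=k/2$ and $\gamma=4\varepsilon\le1/2$.

Identify $[k]$ with $[d]\times\{\pm1\}$. Under $P_\beta$, the index $i$ is uniform and the sign $y$ has conditional mean $\beta_i$. For $s\in\{\pm1\}^d$, let $\mathcal D_s$ be the KL ball of radius $r'$ around $P_{\gamma s}$. Its center is at distance $2\varepsilon$ from the null, so it is an allowed alternative by Pinsker's inequality.

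The adversary maintains a vector $z$, initially zero. It samples from $P_\beta$ with
$$\beta_i=\frac{\gamma s_i}{1+s_iz_i}\ \text{ if }|z_i|<\tfrac12,\qquad\beta_i=0\ \text{ otherwise}.$$
After observing $(i,y)$ with $|z_i|<1/2$, it adds $\gamma y$ to $z_i$.

Let $s$ be uniform. The identity
$$\frac{1+s_iz_i}{2}\cdot\frac{1+y\beta_i}{2}=\frac{1+s_i(z_i+\gamma y)}{4}\qquad(|z_i|<1/2)$$
shows by induction that the posterior of $s$ is a product measure with mean $z$, and that each sign is conditionally fair. The mixture over $s$ is therefore exactly i.i.d. uniform.

It remains to enforce the constraint. Since $|\beta_i-\gamma s_i|\le2\gamma|z_i|$,
$$\mathrm{KL}(P_\beta\|P_{\gamma s})\le\frac1d\sum_i\frac{(\beta_i-\gamma s_i)^2}{1-\gamma^2}\le\frac{6\gamma^2\|z\|_2^2}{d}.$$
Switch permanently to $P_{\gamma s}$ once the right side exceeds $r'$. The resulting mechanism lies in $\mathscr P(\mathcal D_s)$.

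Under the unmodified mixture, $z$ is a martingale with increments of norm at most $\gamma$. By Doob's inequality, the switch occurs within $n$ rounds with probability at most $6n\gamma^4/(dr')$. This bounds the total variation distance from the null, and it is at most $1/4$ when $n\le ckr'/\varepsilon^4$. ∎
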